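# STRONG APPROXIMATION OF MULTIDIMENSIONAL EMPIRICAL PROCESSES FOR SLOWLY ϕ-MIXING SEQUENCES

Claude

*Autonomous unpublished manuscript*

For a stationary ϕ-mixing sequence of $p$-vectors with continuous marginals and $\phi_n=O(n^{-1/2})$, the sequential empirical process is approximated almost surely by a Kiefer process, with an error bounded by a power of $\log n$. If $\phi_n=O(n^{-a})$, $0<a<\frac12$, the error is at most $n^{1/2-a}$ times a power of $\log n$. For each such $a$, an example shows that this exponent is best possible in mean square, and that the almost sure error can be forced to grow like a positive power of $n$. A Kiefer-type tail bound for Kolmogorov–Smirnov statistics follows, for deviations up to a small power of $n$.

*AMS 2020 subject classifications.* 60F17, 60G10, 62G30.

*Key words and phrases.* Empirical process, Kiefer process, Komlós–Major–Tusnády approximation, ϕ-mixing, quadratic variation.

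**1. Introduction.** Let $\{\mathbf Y_i,-\infty<i<\infty\}$ be a stationary sequence in $[0,1]^p$ with distribution function $G$ and uniform marginals. Any continuous marginals can be transformed to this case. Write $\mathscr M_j^k$ for the σ-field generated by $\mathbf Y_j,\dots,\mathbf Y_k$, and suppose that

$$|P(A\cap B)-P(A)P(B)|\le \phi_gP(A),\qquad A\in\mathscr M_{-\infty}^s,\ B\in\mathscr M_{s+g}^\infty . \tag{1.1}$$

The sequential empirical process and its normalized form are

$$R(\mathbf t,k)=\sum_{i=1}^k[1\{\mathbf Y_i\le\mathbf t\}-G(\mathbf t)],\qquad W_n(\mathbf t)=n^{-1/2}R(\mathbf t,n). \tag{1.2}$$

Our standing assumption is

$$\phi_g\le c_0g^{-a}\quad(g\ge1),\qquad\text{where }0<a\le\tfrac12 . \tag{1.3}$$

Sen (1974) assumed $\sum n\phi_n^{1/2}<\infty$, which implies $\phi_n=o(n^{-4})$. He proved that $W_n$ converges weakly to a Gaussian process $W$, and that $R$, suitably rescaled, has the same limit as the *Kiefer process*
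$$K(\mathbf t,k)=W^{(1)}(\mathbf t)+\dots+W^{(k)}(\mathbf t),$$
where the $W^{(i)}$ are independent copies of $W$. He also considered random sample sizes, and pointed out that the exponential bound of Kiefer (1961) had no known ϕ-mixing analogue. All three questions lead to a single one: how close can $R$ and $K$ be made on one probability space?

For independent variables and $p=1$, Komlós, Major and Tusnády (1975) obtained the error $O(\log^2n)$. For mixing sequences, the first results, with error $n^{1/2}(\log n)^{-\lambda}$, are in [2] and [16]; see also [5]. The best published result known to us for general $G$ is that of Dedecker, Merlevède and Rio (2014). It gives $n^{1/r}$, up to logarithms, when the absolute regularity coefficients are $O(n^{1-r})$, $2<r\le3$, and this power is optimal for those coefficients. For ϕ-mixing it yields $n^{1/3}$ when $\phi_n=O(n^{-2})$, and it does not apply when $\sum\phi_n=\infty$. For real partial sums, the errors $o(n^{1/r})$ are known under conditions that strengthen with $r$ [1], and a logarithmic error is known for geometrically ergodic Markov chains [13].

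Our first aim is to show that **$\phi_n=O(n^{-1/2})$ already gives a polylogarithmic error in every dimension**. More generally, (1.3) gives the error $n^{1/2-a}(\log n)^c$ (Theorem 4.2). Both $G$ and the covariance of $W$ may be degenerate. Our second aim is to show that $\frac12$ is the critical exponent (Theorem 4.3). Kolmogorov–Smirnov statistics, random sample sizes and partial sums are treated in the last section.

The proof uses the fact that a continuous vector martingale has a Gaussian terminal value if its *terminal* quadratic variation is nonrandom. In Section 2 we apply a small feedback correction to a martingale to make this happen, with bounds free of the dimension. In Section 3 we verify the required conditions for ϕ-mixing sums.

Several ingredients are borrowed. Martingale embeddings were used for high-dimensional Gaussian approximation of independent sums by Eldan, Mikulincer and Zhai (2020). The dyadic decomposition of conditional expectations is in the spirit of [12] and [15]. The reduction of orthants to dyadic boxes is standard in discrepancy theory [11].

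Throughout, $|x|$ is the Euclidean norm, $\|B\|$ is the operator norm, and $\|x\|_B=(x^\top Bx)^{1/2}$. Symmetric matrices are ordered as quadratic forms. Constants $C$ depend at most on $p,a,c_0$, and exponents $c$ at most on $p$. Probability spaces are enlarged by independent random variables when necessary.

**2. Gaussian approximation of martingales.** Let $\beta$ be a real Brownian motion started at time $-1$. Let $\mathscr F_t$ be its augmented filtration, trivial for $t\le-1$, and put $E_t=E(\cdot\mid\mathscr F_t)$. Let $M$ be an $\mathbb R^d$-valued martingale on $[-1,n]$ that vanishes on $[-1,0]$. Denote its quadratic variation matrix by $A_t$, and the increment of $A$ over an interval $J$ by $A_J$. We assume that $A_n$ is bounded, and put $V_t=E_t(A_n-A_t)$. The constants in this section are absolute.

LEMMA 2.1. *Suppose that $A_n-EA_n=\int_{-1}^n(U_t+U_t^\top)\,d\beta_t$, where $U$ is predictable and square integrable. Put*
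$$q_t(\theta)=\int_{-1}^t\theta^\top U_s(V_s+I)^{-1}U_s^\top\theta\,ds .$$
*Then there is a vector $Z\sim N(0,EA_n+I)$, independent of $\mathscr F_0$, such that for $|\theta|=1$ and $h,q\ge1$,*
$$P\{|\theta^\top(Z-M_n)|>Chq^{1/2},\ q_n(\theta)\le q\}\le e^{-h}. \tag{2.1}$$

PROOF. Solve pathwise the equation $\dot Q=U(V+I+Q)^{-1}U^\top$, $Q_{-1}=0$. Its right side is nonnegative, and is Lipschitz in $Q\ge0$ with constant $\|U_t\|^2$. So there is a global adapted solution, and $\hat q_t:=\theta^\top Q_t\theta\le q_t(\theta)$.

Put $\Sigma=V+I+Q$ and $\Lambda=U\Sigma^{-1}$. Then
$$d\Sigma=-dA+(\Lambda\Sigma+\Sigma\Lambda^\top)\,d\beta+\Lambda\Sigma\Lambda^\top dt. \tag{2.2}$$
Let $\Phi$ be the solution of $d\Phi=\Lambda\Phi\,d\beta$, $\Phi_{-1}=I$, which is invertible. Put
$$\Theta=\Phi^{-1},\qquad \Psi_t=\Sigma_{-1}-\int_{-1}^t\Theta\,dA\,\Theta^\top .$$
By Itô's formula, $\Phi\Psi\Phi^\top$ solves the linear equation (2.2) with the same initial value. Hence $\Theta\Sigma\Theta^\top=\Psi$.

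Continue $M$ on $[n,n+1]$ by adding $\Sigma_n^{1/2}$ times an independent $d$-dimensional Brownian motion, and keep $\Theta$ constant there. Define $Z=\int_0^{n+1}\Theta\,dM$. The total quadratic variation of this integral is
$$\int_0^n\Theta\,dA\,\Theta^\top+\Theta_n\Sigma_n\Theta_n^\top=\Sigma_{-1}=EA_n+I,$$
which is nonrandom. The complex exponential martingales of the integral are therefore bounded, and they give $E_0e^{iz^\top Z}=\exp(-\frac12z^\top\Sigma_{-1}z)$. This proves the assertions on the law of $Z$.

Put $u=(\Theta-I)^\top\theta$. Then
$$\theta^\top(Z-M_n)=\int_0^{n+1}u^\top dM+\theta^\top(M_{n+1}-M_n). \tag{2.3}$$
The last term is conditionally normal with variance $1+\hat q_n$. The integral has quadratic variation $e_n$, where
$$e_t=\int_{-1}^tu^\top dA\,u+u_t^\top\Sigma_tu_t .$$
Expanding $u$ gives
$$e_t=\theta^\top\Big[\Sigma_{-1}-2\Big(\int_{-1}^t\Theta\,dA+\Theta_t\Sigma_t\Big)+A_t+\Sigma_t\Big]\theta .$$
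Since $\Theta\Sigma=\Psi\Phi^\top$, the expression in round brackets has differential $\Theta U^\top d\beta$. It follows that
$$de=d\hat q-2u^\top U^\top\theta\,d\beta,\qquad e_{-1}=0 .$$
By the Cauchy–Schwarz inequality, $d\langle e\rangle\le4e\,d\hat q$.

The function $f(x)=\cosh(\lambda x^{1/2})$ is convex and satisfies $f'+2xf''=\lambda^2f/2$. So $f(e_t)\exp(-\lambda^2\hat q_t/2)$ is a nonnegative local supermartingale. Taking $\lambda=z^{1/2}/q$, we obtain
$$P\{e_n>z,\ \hat q_n\le q\}\le2e^{-z/(2q)}.$$
Also, the probability that $e_n\le z$ and the integral in (2.3) exceeds $y$ in absolute value is at most $2e^{-y^2/(2z)}$. Choosing $z$ and $y$ to be suitable multiples of $hq$ and $hq^{1/2}$ proves (2.1). □

The matrix $U$ need not be symmetric, and this freedom lets us treat degenerate covariances. For $\Sigma>0$ define
$$\mathscr L_\Sigma(B)=\int_0^\infty(\Sigma+rI)^{-1}B(\Sigma+rI)^{-1}dr .$$
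This linear map preserves order, satisfies $\mathscr L_\Sigma(\Sigma)=I$, and is the derivative of the matrix logarithm. The logarithm is operator monotone and operator concave [3, Chapter V]. In particular,
$$\mathscr L_\Sigma(\Sigma-\Sigma')\le\log\Sigma-\log\Sigma',\qquad \Sigma'>0. \tag{2.4}$$

LEMMA 2.2. *Let $\Sigma>0$ and $n^{-1}I\le B\le3nI$. Let $X$ be symmetric, with $|x^\top Xy|^2\le16\|x\|_B\|y\|_B$ for all unit vectors $x,y$. Then $X=U+U^\top$, where $U$ is a Borel function of $(X,B,\Sigma)$ and*
$$U\Sigma^{-1}U^\top\le C\log^2(2n)\,\mathscr L_\Sigma(B). \tag{2.5}$$

PROOF. Let $\Pi_j$ be the spectral projection of $B$ for $[2^j,2^{j+1})$, and put $X_m=\sum_j\Pi_jX\Pi_{j-m}$. Then $X=\sum_mX_m$, at most $C\log(2n)$ terms are nonzero, and $X_m^\top=X_{-m}$.

Fix $m$ and put $\omega=2^{m/2}$. The hypothesis gives $\|\Pi_jX\Pi_{j-m}\|^2\le32\cdot2^j/\omega$. Since $X_mX_m^\top$ is block diagonal,
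$$X_mX_m^\top\le32\,\omega^{-1}B. \tag{2.6}$$
Let $F(r)=r(\Sigma+rI)^{-1}$, so that $F'(r)=\Sigma(\Sigma+rI)^{-2}$, and define
$$U_m=\int_0^\infty F(\omega r)X_mF'(r)\,dr .$$
Integrating the derivative of $F(\omega r)X_mF(r)$ over $(0,\infty)$ gives $X_m=U_m+U_{-m}^\top$. Thus $U=\sum_mU_m$ satisfies $X=U+U^\top$.

For a vector $\theta$, put $z_r=X_m^\top F(\omega r)\theta$. Since $\int_0^\infty r^2\Sigma(\Sigma+rI)^{-4}dr=I/3$, the Cauchy–Schwarz inequality and (2.6) give
$$|\Sigma^{-1/2}U_m^\top\theta|^2=\Big|\int_0^\infty\Sigma^{1/2}(\Sigma+rI)^{-2}z_r\,dr\Big|^2\le\frac13\int_0^\infty\frac{|z_r|^2}{r^2}dr\le\frac{32}3\,\theta^\top\mathscr L_\Sigma(B)\theta .$$
Summation over $m$ proves (2.5). □

Let $n\ge2$ be a power of 2. A *dyadic interval* is $J=(r,r+\ell]\subset(0,n]$, where $\ell\ge1$ is a power of 2 dividing $r$. For matrices $D_1,\dots,D_n$, write $D_J=\sum_{i\in J}D_i$.

THEOREM 2.3. *Suppose that there are nonrandom matrices $n^{-1}I\le D_i\le I$ and a number $\kappa\ge1$ with the following properties.*

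(i) *$\|A_{(i-1,i]}\|\le1$ for $1\le i\le n$.*

(ii) *For every dyadic $J=(r,r+\ell]$, every integer $0\le s\le r-\ell$, and all unit vectors $x,y$,*
$$|x^\top(E_sA_J-EA_J)y|\le(\|x\|_{D_J}\|y\|_{D_J})^{1/2}+1 .$$

(iii) *For integers $0\le s\le n$, the matrix $\Gamma_s=I+D_{(s,n]}$ satisfies $\kappa^{-1}\Gamma_s\le V_s+I\le\kappa\Gamma_s$.*

*Then there is a vector $Z\sim N(0,EA_n+I)$, independent of $\mathscr F_0$, such that for $|\theta|=1$ and $h\ge\log(2n)$,*
$$P\{|\theta^\top(Z-M_n)|>C\kappa^{3/2}h^4\}\le2e^{-h}. \tag{2.7}$$

PROOF. Let $J=(r,r+\ell]$ be dyadic with $\ell<n$, and let $r'$ be the left endpoint of its dyadic parent. Put $s_J=r'-2\ell$. Put $t_J=r-\ell$ if $\ell>1$, and $t_J=r+1$ if $\ell=1$. Define
$$X_J=E_{t_J}A_J-E_{s_J}A_J,\qquad B_J=D_J+E_{t_J}A_J+E_{s_J}A_J .$$
The negative terms of two siblings cancel the positive term of their parent. Therefore
$$A_n-EA_n=\sum_JX_J. \tag{2.8}$$

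For unit $x,y$, put $\mu=\|x\|_{B_J}\|y\|_{B_J}$. Positivity gives $|x^\top X_Jy|\le\mu$, while (i) and (ii) give $|x^\top X_Jy|\le2\mu^{1/2}+2$. Hence $|x^\top X_Jy|\le4\mu^{1/2}$.

For integers $0\le s\le n$ put $H_s=\Gamma_s+V_s$, and put $H_s=EH_0$ for $s<0$. This is a matrix supermartingale with $I\le H_s\le(2n+1)I$. By operator concavity and monotonicity, $\log H_s$ is also a supermartingale. Put $\Sigma_J=E_{s_J}H_r$. By (i) and (iii),
$$\Gamma_r\le\Sigma_J\le2\kappa\Gamma_r,\qquad B_J\le3\kappa\Gamma_r . \tag{2.9}$$

Apply Lemma 2.2 to $(X_J,B_J,\Sigma_J)$, obtaining $X_J=U_J+U_J^\top$. By (2.5) and (2.9),
$$U_J\Sigma_J^{-1}U_J^\top\le C\kappa h^2I. \tag{2.10}$$
Moreover, $E_{s_J}B_J\le2E_{s_J}(\Sigma_J-H_{r+\ell})$ and $\Sigma_J\le H_{s_J}$. So (2.4) and (2.5) give
$$E_{s_J}[U_J\Sigma_J^{-1}U_J^\top]\le Ch^2E_{s_J}[\log H_{s_J}-\log H_{r+\ell}]. \tag{2.11}$$

By martingale representation, $U_J-E_{s_J}U_J=\int U_{J,t}\,d\beta_t$, with an integrand supported in $(s_J,t_J)$. Since $E_{s_J}X_J=0$, (2.8) shows that $U_t=\sum_JU_{J,t}$ satisfies the hypothesis of Lemma 2.1.

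For each length $\ell$, the intervals $[s_J,r+\ell]$ fall into four classes, each with disjoint interiors. Thus at most $Ch$ terms $U_{J,t}$ are nonzero at any time. For $t\le t_J$, (iii) and (2.9) give
$$V_t+I\ge E_t(V_{r+1}+I)\ge\kappa^{-1}\Gamma_{r+1}\ge(2\kappa)^{-1}\Gamma_r\ge(4\kappa^2)^{-1}\Sigma_J .$$
Consequently,
$$E_t[q_n(\theta)-q_t(\theta)]\le C\kappa^2h\sum_JE_t\int_t^n|\Sigma_J^{-1/2}U_{J,v}^\top\theta|^2dv .$$

By the Itô isometry, each summand is at most $E_t|\Sigma_J^{-1/2}U_J^\top\theta|^2$. The terms with $s_J<t<t_J$ contribute at most $C\kappa h^3$ to the sum, by (2.10). For the terms with $s_J\ge t$, the bounds (2.11) telescope within each class, because $\log H_s$ is a supermartingale. Each of the $Ch$ classes contributes at most $Ch^2\log(2n+1)$. We conclude that
$$E_t[q_n(\theta)-q_t(\theta)]\le C\kappa^3h^5 .$$

By continuity, this also holds at stopping times. Applying Markov's inequality at successive passage times gives $P\{q_n(\theta)>2mC\kappa^3h^5\}\le2^{-m}$. Take $m=\lceil2h\rceil$ and use Lemma 2.1. □

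**3. Sums of bounded ϕ-mixing vectors.** From now on we assume (1.1) and (1.3). Write $E^s$ and $P^s$ for conditioning on $\mathscr M_{-\infty}^s$. On $\mathscr M_{s+g}^\infty$, the total variation distance between $P^s$ and $P$ is almost surely at most $\phi_g$.

For centered real variables $\xi_i=\xi_i(\mathbf Y_i)$ and a finite interval $J$ of integers, put
$$T_J=\sum_{i\in J}\xi_i,\qquad\sigma_J=1+\max_{J'\subset J}\|T_{J'}\|_2,$$
where the maximum is over subintervals. Parts (a) and (b) below follow classical arguments; compare [8] and [14].

LEMMA 3.1. (a) *If $\|\xi_i\|_2\le1$ for all $i$, then $\sigma_J\le C|J|^{1/2}$.*

*Suppose next that $|\xi_i|\le1$ and $J\subset[s+g,\infty)$, where $g\ge1$. Let $\tilde T_{\tilde J}$ be a second sum with these properties. Then:*

(b) *$P^s\{|T_J|>Cm\sigma_J\}\le2^{-m}$ for integers $m\ge1$.*

(c) *$|E^sT_J|\le Cg^{-a}\log(2g)\,\sigma_J$, and*
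$$|(E^s-E)(T_J\tilde T_{\tilde J})|\le Cg^{-a}\log^2(2g)\,\sigma_J\tilde\sigma_{\tilde J}.$$

(d) *$|E^sT_{(s,s+r]}|\le\Delta_r:=C_1r^{1/2-a}\log^2(2r)$, for a constant $C_1\ge3$.*

PROOF. Let $v(\ell)$ be the supremum of $\|T_J\|_2$ over $|J|\le\ell$. Remove $g$ terms from the middle of an interval, and use the bound $2\phi_g^{1/2}$ for correlations [4, Section 20]. This gives
$$v(2\ell)\le g+(2+4\phi_g^{1/2})^{1/2}v(\ell).$$
Iteration with $g=\lceil\ell^{1/3}\rceil$ proves (a). This argument uses only that the $\xi_i$ themselves satisfy (1.1) and (1.3).

For (b), fix $g_0$ with $c_0g_0^{-a}\le1/8$, and put $\lambda=g_0+3\sigma_J$. For $(j,k]\subset J$, Chebyshev's inequality gives
$$P^j\{|T_{(j,k]}|>\lambda\}\le\tfrac19+\tfrac18<\tfrac14 .$$
Ottaviani's first passage argument then gives $P^j\{\max_k|T_{(j,k]}|>2\lambda\}\le1/3$. Restart at each such passage. Since the overshoot is at most 1, (b) follows.

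For (c), truncate the sums at the level in (b), with $m$ a large multiple of $\log(2g)$. Use the total variation bound for the truncated parts and (b) for the tails.

For (d), split the sum into the intervals $[s+2^k,s+2^{k+1})$ and apply (a) and (c). □

Fix $n\ge2$, a power of 2, and $h\ge\log(2n)$. The notation $u\lesssim v$ means $u\le Ch^cv$. Let $v_i=v_i(\mathbf Y_i)$, $1\le i\le n$, be centered vectors in $\mathbb R^d$ with $|v_i|\le1$. Put $\Delta=\Delta_n$ and
$$S_J=\sum_{i\in J}v_i,\qquad S=S_{(0,n]},\qquad b_s=E^sS_{(s,n]},\qquad N_s=E^sS .$$
By Lemma 3.1(d), $|b_s|\le\Delta$. Also,
$$N_k-N_j=S_{(j,k]}+b_k-b_j,\qquad|N_i-N_{i-1}|\le3\Delta. \tag{3.1}$$
Writing $z^{\otimes2}=zz^\top$, define
$$\Omega_i=(N_i-N_{i-1})^{\otimes2},\qquad\bar\Omega_i=E\Omega_i,\qquad\hat D_i=\sum_{j=i}^n\frac{\bar\Omega_j}{j-i+1}.$$
A subscript $J$ again denotes summation over $J$. Clearly,
$$\|\hat D_i\|\le Ch\Delta^2,\qquad\bar\Omega_{(s,n]}\le\hat D_{(s,n]}\le Ch\,\bar\Omega_{(s,n]}. \tag{3.2}$$

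LEMMA 3.2. *For integers $0\le s\le n$,*
$$C^{-1}(\bar\Omega_{(s,n]}+\Delta^2I)\le E^s\Omega_{(s,n]}+\Delta^2I\le C(\bar\Omega_{(s,n]}+\Delta^2I). \tag{3.3}$$
*For $J=(r,r+\ell]\subset(0,n]$, integers $0\le s\le r-\ell$, and unit vectors $x,y$,*
$$|x^\top(E^s\Omega_J-\bar\Omega_J)y|\lesssim\Delta(\|x\|_{\hat D_J}\|y\|_{\hat D_J})^{1/2}+\Delta^2. \tag{3.4}$$

PROOF. Let $\sigma_J(x)$ correspond to $\xi_i=x^\top v_i$. By (3.1) and orthogonality of martingale differences,
$$\sigma_J(x)\le\|x\|_{\bar\Omega_J}+3\Delta. \tag{3.5}$$
Put $T=x^\top S_{(s+g,n]}$. It differs from $x^\top(N_n-N_s)$ by at most $g+\Delta$. If $g$ is a large enough constant, Lemma 3.1(c) and (3.5) give
$$|(E^s-E)T^2|\le\tfrac14(x^\top\bar\Omega_{(s,n]}x+\Delta^2).$$
Both inequalities in (3.3) follow, using $(u+v)^2\le2u^2+2v^2$.

For $j\ge s$ we have $E^s\Omega_{(j,n]}=E^sS_{(j,n]}^{\otimes2}-E^sb_j^{\otimes2}$. Hence, up to a matrix of norm at most $4\Delta^2$, the difference $E^s\Omega_J-\bar\Omega_J$ equals
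$$(E^s-E)\Big[S_JS_J^\top+\sum_{k\ge0}(S_JS_{J_k}^\top+S_{J_k}S_J^\top)\Big]. \tag{3.6}$$
Here $J_0=(r+\ell,r+2\ell]$ and $J_k=(r+\ell+2^{k-1}\ell,\ r+\ell+2^k\ell]$ for $k\ge1$. These intervals are intersected with $(0,n]$, and the empty ones are omitted. Define
$$\rho(x)=\max\{\sigma_J(x),\ \max_k2^{-k/2}\sigma_{J_k}(x)\}.$$

For the first term of (3.6), and for $k=0$, apply the second inequality of Lemma 3.1(c) with $g=\ell$. For $k\ge1$, condition at time $r+\ell$ and apply the first inequality to $S_{J_k}$ with $g=2^{k-1}\ell$. The remaining factor satisfies $E^s|x^\top S_J|\le C\sigma_J(x)$, by Lemma 3.1(b). Since $g^{-a}\le\Delta g^{-1/2}$ for $g\le n$, the bilinear form of (3.6) at $(x,y)$ is, in absolute value,
$$\lesssim\Delta\,\ell^{-1/2}\rho(x)\rho(y). \tag{3.7}$$

By the definition of $\hat D_i$, we have $\bar\Omega_J\le\hat D_J$ and $2^{-k}\bar\Omega_{J_k}\le2\hat D_J$. Lemma 3.1(a) and (3.5) therefore give
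$$\rho(x)\le C\min(\ell^{1/2},\|x\|_{\hat D_J})+C\min(\ell^{1/2},\Delta).$$
Multiplying out, and bounding a minimum by a geometric mean in the leading term, we get
$$\ell^{-1/2}\rho(x)\rho(y)\le C(\|x\|_{\hat D_J}\|y\|_{\hat D_J})^{1/2}+C\Delta .$$
With (3.7), this proves (3.4). □

THEOREM 3.3. *In the setting above, there is a vector $Z\sim N(0,\operatorname{Cov}S)$, independent of $\mathscr M_{-\infty}^0$, such that*
$$P\{|\theta^\top(S-Z)|>Cn^{1/2-a}h^c\}\le e^{-h}\qquad\text{for all }|\theta|=1. \tag{3.8}$$
*The constants do not depend on $d$. The vector $Z$ is a function of $\{\mathbf Y_i,i\le n\}$ and an independent random variable.*

PROOF. It suffices to construct the joint law on any space. Generate $\{\mathbf Y_i,i\le0\}$ from $\beta_0-\beta_{-1}$. For $i\ge1$, use $\beta_i-\beta_{i-1}$ to generate $\mathbf Y_i$ from its conditional law given its predecessors. Then $N_t=E_tS$, $0\le t\le n$, is a continuous interpolation of the martingale in (3.1).

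From any stopping time in $[i-1,i]$, the trace of the quadratic variation of $N$ remaining in that interval has conditional mean at most $9\Delta^2$. So the trace accumulated in the interval reaches $18m\Delta^2$ with probability at most $2^{-m}$, conditionally on $\mathscr F_{i-1}$.

Take $m=\lceil3h\rceil$. Let $\tilde N$ vanish on $[-1,0]$ and then follow the increments of $N$, except that it pauses until the next integer whenever this level is reached. Then
$$P\{\tilde N_n\ne S-b_0\}\le n2^{-m}\le e^{-h}.$$
Given $\mathscr F_s$, for an integer $s$, the expected trace of all quadratic variation omitted after $s$ is at most $9\Delta^2n2^{-m}\le9\Delta^2$.

By (3.2)–(3.4), we can choose $L$ with $10\Delta^2\le L\lesssim\Delta^2$ so that
$$M=L^{-1/2}\tilde N,\qquad D_i=L^{-1}\hat D_i+n^{-1}I$$
satisfy the hypotheses of Theorem 2.3 with $\kappa=Ch$. Let $Z'$ be $L^{1/2}$ times the Gaussian vector of that theorem. Then $|\theta^\top(S-Z')|\lesssim\Delta$, except with probability $3e^{-h}$.

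Since $0\le\operatorname{Cov}S-\operatorname{Cov}\tilde N_n\le10\Delta^2I$, we have
$$0\le\operatorname{Cov}Z'-\operatorname{Cov}S\le LI .$$
Using independent randomization, write $Z'=Z+\zeta$, where $Z\sim N(0,\operatorname{Cov}S)$ and $\zeta$ is centered Gaussian with covariance at most $LI$. The vector $Z$ remains independent of the past. Finally, $\Delta\lesssim n^{1/2-a}$, and replacing $h$ by a constant multiple gives (3.8). □

**4. Strong approximation of empirical processes.** We first identify the limit. The next lemma is a form of the martingale approximation of Maxwell and Woodroofe (2000).

LEMMA 4.1. *Let $\xi_i=f(\mathbf Y_i)$ be centered, with $|f|\le1$. There is a stationary martingale difference sequence $d_i(f)$, linear in $f$, such that*
$$\Big\|T_{(0,k]}-\sum_{i=1}^kd_i(f)\Big\|_2\le C\Delta_k,\qquad k\ge1. \tag{4.1}$$

PROOF. Put $\pi_i=(E^0-E^{-1})T_{[0,i]}$ and $\bar\pi_\ell=\ell^{-1}\sum_{i<\ell}\pi_i$. By stationarity and orthogonality,
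$$\sum_{i\ge0}\|\pi_{i+r}-\pi_i\|_2^2\le\|E^0T_{(0,r]}\|_2^2\le\Delta_r^2 .$$
Hence $\|\bar\pi_{2\ell}-\bar\pi_\ell\|_2\le\Delta_\ell\ell^{-1/2}$, and
$$\sum_{i<\ell}\|\pi_i-\bar\pi_\ell\|_2^2=\ell^{-1}\sum_{i<j<\ell}\|\pi_i-\pi_j\|_2^2\le\Delta_\ell^2 .$$
Along powers of 2, $\bar\pi_\ell$ therefore converges to some $d_0$, with $\|d_0-\bar\pi_\ell\|_2\le C\Delta_\ell\ell^{-1/2}$. Let $d_i$ be the shifts of $d_0$. The square of the left side of (4.1) equals
$$\|E^0T_{(0,k]}\|_2^2+\sum_{i<k}\|\pi_i-d_0\|_2^2 .$$
Take $\ell$ to be a power of 2 with $k\le\ell<2k$. □

Let $d_i(\mathbf t)$ correspond to $f=1\{\cdot\le\mathbf t\}-G(\mathbf t)$. By (4.1),
$$\gamma(\mathbf s,\mathbf t):=Ed_0(\mathbf s)d_0(\mathbf t)=\lim_nEW_n(\mathbf s)W_n(\mathbf t).$$
Under Sen's condition this is his covariance. Also by (4.1), $\|d_0(f)\|_2\le k^{1/2}\|f\|_2+C\Delta_kk^{-1/2}$. Choosing $k$ of order $1/\|f\|_2$ gives
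$$\|d_0(\mathbf s)-d_0(\mathbf t)\|_2\le C|\mathbf s-\mathbf t|^{a/3}. \tag{4.2}$$
Thus there is a continuous centered Gaussian process $W$ with covariance $\gamma$. From now on, a Kiefer process is the sequence of partial sums of independent copies of this $W$.

THEOREM 4.2. *Assume (1.1) and (1.3).*

(a) *For every $n\ge2$ and $h\ge\log(2n)$, there is a Kiefer process $K$, independent of $\mathscr M_{-\infty}^0$, such that*
$$P\Big\{\max_{k\le n}\sup_{\mathbf t}|R(\mathbf t,k)-K(\mathbf t,k)|>Cn^{1/2-a}h^c\Big\}\le e^{-h}. \tag{4.3}$$
*For $h=4\log(2n)$, the maximum has $L^2$ norm $O(n^{1/2-a}(\log n)^c)$.*

(b) *There is a single Kiefer process $K$ such that*
$$\sup_{\mathbf t}|R(\mathbf t,n)-K(\mathbf t,n)|=O(n^{1/2-a}(\log n)^c)\quad\text{a.s.} \tag{4.4}$$
*In particular, the error is $O((\log n)^c)$ a.s. when $\phi_n=O(n^{-1/2})$.*

PROOF. In (a) we may assume that $n$ is a power of 2. Let $\mathscr T$ be the grid in $[0,1]^p$ of mesh $2^{-m}$, where $m=\lceil4a^{-1}\log_2n\rceil$. Consider the boxes $\mathscr B$ whose sides have the form $(j2^{-k},(j+1)2^{-k}]$, $0\le k\le m$. Different sides may have different lengths.

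Put $w=(1+\log_2n)(m+1)^p$. Define vectors, indexed by pairs consisting of a dyadic interval and a box, by
$$v_i(J,\mathscr B)=\frac{1\{i\in J\}\,[1\{\mathbf Y_i\in\mathscr B\}-P(\mathbf Y_i\in\mathscr B)]}{2w^{1/2}} .$$
The point $(i,\mathbf Y_i)$ belongs to at most $w$ of the sets $J\times\mathscr B$, so $|v_i|\le1$. For $\mathbf t\in\mathscr T$, the set $(0,k]\times(\mathbf 0,\mathbf t]$ is a disjoint union of at most $w$ such sets. Hence $R(\mathbf t,k)=\theta_{\mathbf t,k}^\top S$, with $|\theta_{\mathbf t,k}|\le2w$.

There are at most $n^C$ pairs $(\mathbf t,k)$. Apply Theorem 3.3 with a large multiple of $h$. It gives a centered Gaussian family $R^*(\mathbf t,k)=\theta_{\mathbf t,k}^\top Z$, with the covariance of $R$, such that
$$\max_{\mathbf t\in\mathscr T,\,k\le n}|R-R^*|\lesssim n^{1/2-a}$$
except with probability $e^{-h}/3$.

Now consider the centered Gaussian law having the covariance of $(R,d_1,\dots,d_n)$ on the grid. Sample its last $n$ components conditionally on the first being $R^*$. By orthogonality of the $d_i$, these are independent copies of the restriction of $W$ to $\mathscr T$. Extend them, again by conditional sampling, to independent copies $W^{(i)}$ of $W$. This defines $K$, independently of $\mathscr M_{-\infty}^0$.

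By (4.1), each grid value of $R^*-K$ is centered normal with standard deviation at most $C\Delta_n$. Their maximum absolute value is therefore $\lesssim n^{1/2-a}$, except with probability $e^{-h}/3$.

If $\mathbf t^-\le\mathbf t\le\mathbf t^+$, where $\mathbf t^\pm$ are the extreme corners of a grid cell, then monotonicity and the uniform marginals give
$$R(\mathbf t^-,k)-np2^{-m}\le R(\mathbf t,k)\le R(\mathbf t^+,k)+np2^{-m}.$$
By (4.2), Dudley's entropy bound and Gaussian concentration, every $W^{(i)}$ oscillates by at most $Ch/n$ on every cell, except with total probability $e^{-h}/3$. This proves (4.3).

The maximum in (4.3) has $L^4$ norm $O(n)$. The Cauchy–Schwarz inequality on the exceptional event therefore gives the $L^2$ bound.

For (b), apply the construction to each segment $(2^j,2^{j+1}]$, $j\ge1$, with $h=2\log2^{j+1}$ and fresh randomization. Choose $W^{(1)},W^{(2)}$ independently of everything else. The Gaussian variables of a segment depend only on the observations up to its end and on its own randomization, and they are independent of the observations before its start. They are therefore independent of those of all earlier segments. The Borel–Cantelli lemma and summation over $j$ give (4.4), after increasing $c$ by 1. □

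The next theorem shows that the exponent $\frac12$ cannot be lowered.

THEOREM 4.3. *Let $0<a<\frac12$ and $p\ge1$. There are a stationary sequence with uniform marginals and $\phi_n=O(n^{-a})$, a point $\mathbf t$, and a number $\delta>0$ with the following property. For all large $n$ and every coupling with the corresponding Kiefer process,*
$$\|R(\mathbf t,n)-K(\mathbf t,n)\|_2\ge\delta n^{1/2-a}, \tag{4.5}$$
$$P\Big\{\max_{k\le n}|R(\mathbf t,k)-K(\mathbf t,k)|\ge\delta n^{(1-2a)/(2+4a)}\Big\}\ge\tfrac12. \tag{4.6}$$

PROOF. By appending independent coordinates, we may assume $p=1$. Let $\varepsilon_i$ be independent symmetric signs and, with $\operatorname{sgn}0=0$, put
$$\mu_i=\frac18\sum_{k\ge0}2^{-k(a+1/2)}\operatorname{sgn}(\varepsilon_{i-1}+\dots+\varepsilon_{i-2^k}).$$
Then $|\mu_i|\le\frac12$. Given $\varepsilon$, let $\eta_i$ be independent signs with means $\mu_i$. Put $Y_i=(1-\eta_i)/4+u_i/2$, where the $u_i$ are further independent uniform variables on $[0,1]$. By symmetry $Y_i$ is uniform, and $2R(\frac12,k)=T_k:=\eta_1+\dots+\eta_k$.

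A change in $\{\varepsilon_j,j\le0\}$ affects $\mu_i$, $i\ge1$, only through the terms with $2^k\ge i$. It thus changes $\mu_i$ by at most $Ci^{-a-1/2}$. For two pasts and common values of $\{\varepsilon_j,j\ge1\}$, the relative entropy between the two laws of $\{\eta_i,i\ge g\}$ is therefore at most $C\sum_{i\ge g}i^{-1-2a}$. Pinsker's inequality gives $\phi_g\le Cg^{-a}$.

For $j\ge1$, put $r_j=E\eta_0\eta_j=E\mu_0\mu_j$. Every term in the expansion of this product has nonnegative expectation, by Harris's inequality. Keep only the term $k=0$ of $\mu_0$ and the term of $\mu_j$ with $j<2^k\le2j$. Since $E|\varepsilon_1+\dots+\varepsilon_\ell|\ge(\ell/3)^{1/2}$, this gives $r_j\ge C^{-1}j^{-1-a}$.

Let $\tau^2=4\gamma(\frac12,\frac12)=1+2\sum_jr_j$, which is finite by Lemma 4.1. Then
$$\tau^2\ell-ET_\ell^2=2\sum_j\min(j,\ell)r_j\ge C^{-1}\ell^{1-a}.$$
So for some $\delta_1>0$,
$$\tau\ell^{1/2}-\|T_\ell\|_2\ge\delta_1\ell^{1/2-a}. \tag{4.7}$$
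The triangle inequality now proves (4.5).

For (4.6), take $\ell=\lfloor(n/b)^{1/(1+2a)}\rfloor$, with $b$ a large constant, and $m=\lfloor n/\ell\rfloor$. Let $\chi$ be the root mean square of the increments of $T_k$ over the first $m$ blocks of length $\ell$. Define $\chi^*$ in the same way from $2K(\frac12,k)$.

We have $ET_\ell^2\ge\ell$ and, by Lemma 3.1, $ET_\ell^4\le C\ell^2$. Apply Lemma 3.1(a) to the centered squares of the block sums, and use independence for the Gaussian blocks. This gives
$$\big\|\chi-\|T_\ell\|_2\big\|_2+\|\chi^*-\tau\ell^{1/2}\|_2\le C(\ell/m)^{1/2}\le Cb^{-1/2}\ell^{1/2-a}.$$
For large $b$, (4.7) and Chebyshev's inequality show that $\chi^*-\chi\ge\frac12\delta_1\ell^{1/2-a}$ with probability at least $\frac12$. Since $|\chi^*-\chi|\le4\max_{k\le n}|R(\frac12,k)-K(\frac12,k)|$, (4.6) follows. □

Thus a polylogarithmic error holds for all sequences with $\phi_n=O(n^{-a})$ if and only if $a\ge\frac12$. For $a<\frac12$, the best power of $n$ in mean square is exactly $\frac12-a$. We have not determined the best almost sure power in that range; it lies between the exponents in (4.6) and (4.4). No attempt has been made to optimize $c$.

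**5. Tail probabilities and other consequences.** Put $\sigma^2=\max_{\mathbf t}\gamma(\mathbf t,\mathbf t)$.

THEOREM 5.1. *Assume (1.1) and (1.3). There is an $\alpha>0$, depending only on $p$ and $a$, with the following property. For each $\varepsilon>0$ there is a finite $C_\varepsilon$ such that*
$$P\{\sup_{\mathbf t}|W_n(\mathbf t)|>\lambda\}\le C_\varepsilon\exp\{-\lambda^2/(2\sigma^2+\varepsilon)\},\qquad n\ge2,\quad0<\lambda\le n^\alpha. \tag{5.1}$$

PROOF. Use (4.3) with $h=\log(2n)+\lambda^2/\varepsilon$, and take $\alpha=a/(2c)$. In the stated range, $Cn^{-a}h^c$ is bounded by a constant $C'_\varepsilon$. The left side of (5.1) is therefore at most
$$P\{\sup|W|>\lambda-C'_\varepsilon\}+e^{-\lambda^2/\varepsilon}.$$
Gaussian concentration completes the proof. □

For independent vectors $\sigma^2=\frac14$, and the exponent in (5.1) is that of Kiefer (1961), whose bound holds for all $\lambda$. In general, weak convergence shows that $\sigma^2$ cannot be replaced by a smaller number.

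Next, let $N_\nu$ be any positive integer valued random variables that tend to infinity in probability. By (4.4),
$$\sup_{\mathbf t}|W_{N_\nu}(\mathbf t)-N_\nu^{-1/2}K(\mathbf t,N_\nu)|=O_P(N_\nu^{-a}(\log N_\nu)^c).$$
This reduces the problem of random sample sizes to its Gaussian counterpart, with no assumption on the limit of $N_\nu/\nu$.

Finally, let $X_i$ be a bounded stationary real sequence satisfying (1.1) and (1.3), with distribution function $F$. Randomizing independently at the atoms, write $X_i=F^{-1}(Y_i)$ with $Y_i$ uniform. This does not increase the mixing constants. Then
$$\sum_{i\le n}(X_i-EX_i)=-\int_{(0,1)}R(t,n)\,dF^{-1}(t),$$
and the integrating measure is finite. By (4.4), these partial sums are almost surely within $O(n^{1/2-a}(\log n)^c)$ of a Gaussian random walk, possibly degenerate. The error is again polylogarithmic when $\phi_n=O(n^{-1/2})$.
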